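\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheoremstyle{stmt}{3pt}{3pt}{\itshape}{}{\bfseries}{}{1em}{(\thmnumber{#2})}
\theoremstyle{stmt}
\newtheorem{stmt}{}[section]
\newcommand{\rf}[1]{(\ref{#1})}
\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Simplicity Creates Stereotypes:\\ Group Membership Crowds Out Relevant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Mullainathan showed that a simplified screening rule gains from consulting group membership, at the expense of a disadvantaged group, when that variable is free. They asked when a rule limited to $c$ variables would give up a relevant variable to obtain it. We answer this for variable selection and for decision trees, in two broad settings: monotone productivity with affiliated features, and arbitrary populations whose records contain some noise.

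First, we show that their conclusion survives the budget. If a rule leaves a fixed gap between the groups inside its cells, then trading any number $m=o(\sqrt c)$ of suitably chosen variables for group membership raises efficiency and lowers equity at all but a vanishing fraction of admission rates. Second, at a fixed level of disadvantage, every optimal rule consults group membership unless its error is $O(c^{-1/4})$ in the first setting, or $O(\sqrt{(\log c)/c})$ in the second. When the error is constant, this one irrelevant variable is worth $\Omega(\sqrt c)$ relevant ones. These three bounds are tight for variable selection. Third, if group membership is prohibited but proxies are available, every optimal rule rebuilds the bias from the proxies. None of the bounds depends on the total number of features.
\end{abstract}

\section{Introduction}

Lenders, employers and courts often want a prediction rule that a person can read, such as a short checklist or a shallow decision tree. The designer of such a rule must decide which few questions to ask. The candidates are of two kinds.
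\begin{itemize}
\item \emph{Relevant variables.} These together determine an applicant's qualifications, and there are too many to ask about all of them.
\item \emph{Group membership.} This adds nothing once the relevant variables are known. When one group is disadvantaged, however, it says something about the variables that were left out.
\end{itemize}
A rule that spends one of its questions on group membership has chosen to judge people by their category in place of their qualifications. It is natural to call such a rule a \emph{stereotype}.

Kleinberg and Mullainathan \cite{KM} proved that simplification creates an incentive of this kind. Under their disadvantage condition, adding group membership to any non-trivial group-agnostic simplification raises its efficiency and lowers its equity. In that theorem the extra variable costs nothing. But a decision-maker who has to simplify is short of variables, and could have used the slot for the most informative feature still available. In Section 8 of their paper they give one example, with three features and a budget of one, in which group membership wins this competition. They ask for a characterization of the phenomenon, or for robust sufficient conditions.

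\xhdr{The present work: Stereotypes as optimal simplifications}
We show that the example reflects a general law. The obstacle is that a well-chosen set of $c$ variables may be useful only in its entirety, as when productivity depends on their parity. A counting argument of B{\l}asiok et al.\ \cite{BGHKN} shows that this can happen at only a few budgets. It gives no conclusion about any particular budget, however large.

We show that either of two ordinary properties of screening problems removes the obstacle at every large budget. One is that features are positively dependent and more of each is better. The other is that records are occasionally missing or wrong. In both cases \emph{any} rule that asks $c$ questions can be imitated by one that asks $c-m$, with a discrepancy of order $m/\sqrt c$.

\xhdr{The present work: Summary of results}
This has three consequences. First, the incentive found in \cite{KM} persists when group membership must be paid for with relevant variables. The exchange raises efficiency and lowers equity at almost all admission rates. This result does not need the likelihood-ratio condition of \cite{KM}, only a gap between the groups inside most cells of the rule.

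Second, we determine when optimal rules are forced to be stereotypes. A rule can be both optimal and blind to group membership only if it is already very accurate. For variable selection we find the worst-case threshold, and the number of variables that group membership is sure to displace, up to constant factors.

Third, prohibiting the group variable does not remove the bias if proxies remain. Every optimal rule then scores disadvantaged applicants below advantaged applicants with identical relevant features, on average. Up to a vanishing term, this difference is at least proportional to the rule's error.

\xhdr{Scope of results}
Simplicity here means a bound on the number of variables or on the depth of a tree. These are the two main constructions in \cite{KM}; we do not treat arbitrary partitions into cubes. Our rules are judged over a range of admission rates, and we make no claim about a rule tuned to a single rate. The bounds are informative when the budget is large relative to the gap between the groups, and we have not optimized the constants. Finally, the results describe what optimization selects. They are not a recommendation to use group membership.

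\section{An Informal Overview of the Model}

An applicant has many features, which determine their productivity, and belongs to an advantaged group $A$ or a disadvantaged group $D$. A rule asks at most $c$ questions. It gives each applicant the average productivity of those who answer in the same way, and admits from the top down.

We compare what the group question gains with what the least useful feature question loses. The gain is easy to bound: if productivity still varies within a cell, then disadvantage separates the two groups there. The work lies in bounding the loss, for which we must delete a question from an arbitrary tree.

With positively dependent features, guessing the answer is not enough. A wrong guess changes the distribution of all later answers, and may send the applicant into branches designed for someone else. We compensate by deleting further questions, at rates chosen so that every leaf keeps its original probability. After a low guess all the resulting errors have one sign, and after a high guess they all have the other. Their total can therefore be computed exactly.

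With noisy records the argument is shorter. The number of failed records among $c$ already fluctuates by order $\sqrt c$, so one more failure is hard to detect.

\section{A Model of Screening on a Budget}

\subsection{Applicants and Disadvantage}

An applicant is a random pair $(x,\gamma)$. The feature vector $x=(x_1,\dots,x_k)$ has finite range and distribution $\mu$, and the group is $\gamma\in\{A,D\}$. As in \cite{KM}, \emph{productivity} is a function $f(x)$ of the features alone. We scale it to lie in $[0,1]$. Write $\one_A$ for the indicator of $\gamma=A$, and let $\pi(x)=\Pr[A\mid x]$. We work in either of two settings.

\begin{stmt}\label{monotone}
\emph{(Monotone setting.)} The features are Boolean and recorded exactly. They are \emph{affiliated}: $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$. Both $f$ and $\pi$ are increasing.
\end{stmt}

Here and below, ``increasing'' means coordinatewise non-decreasing on the support of $\mu$. Affiliation is a standard form of positive dependence \cite{KR,MW}. It holds for independent features. It also holds when the features are independent within each group and each is more often $1$ in group $A$, as in the examples of Sections 4 and 8 of \cite{KM}. We do not assume full support, so threshold questions about affiliated ordinal variables are covered too.

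\begin{stmt}\label{noisy}
\emph{(Noisy setting.)} The distribution of $(x,\gamma)$ and the function $f$ are arbitrary. Independently for each $i$, and independently of the applicant, the record of $x_i$ \emph{fails} with probability $\rho\in(0,1)$. A failed record shows an independent draw from a fixed distribution, which may depend on $i$.
\end{stmt}

The draw may be a random value or the symbol ``missing.'' To treat the settings together, we associate with a budget $c$ the number
\[
n=c\ \text{ in the monotone setting},\qquad n=\rho c\ \text{ in the noisy setting}.
\]
Some of our statements also use a measure of disadvantage.

\begin{stmt}\label{strength}
Disadvantage has \emph{strength} $\kappa>0$ if $\pi(x)-\pi(y)\ge\kappa\,(f(x)-f(y))$ whenever $f(x)>f(y)$.
\end{stmt}

The likelihood-ratio condition of \cite{KM} says that this holds for some $\kappa>0$.

\subsection{Rules and Budgets}

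A \emph{blind rule} draws a decision tree from a lottery, independently for each applicant. It runs the tree on the applicant's feature records and outputs the label of the leaf reached. No variable is asked twice on a path. Applicants with the same label form a \emph{cell}.

There are two ways to count questions. A \emph{tree rule} has budget $c$ if each of its trees has depth at most $c$. A \emph{selection rule} has budget $c$ if each of its trees mentions at most $c$ variables. Our main results hold within either class. A \emph{plain selection} reads a fixed set of variables and has one cell for each combination of answers.

A rule that is not blind may also ask for $\gamma$, which counts as one variable and is recorded exactly. Following \cite{KM}, we write $\chi(g)$ for the rule that splits every cell of $g$ by group. Its budget is at most one more than that of $g$.

\xhdr{Efficiency, equity and error}
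An applicant in cell $C$ receives the \emph{score} $S=\theta(C)=\E[f\mid C]$. Cells are admitted in decreasing order of score, with ties broken in any fixed way, and the order within a cell is random. At admission rate $r$, let $V_g(r)$ be the total productivity admitted and $W_g(r)$ the mass of $D$-applicants admitted. Dividing by $r$ gives the \emph{efficiency} and \emph{equity} of \cite{KM}.

The \emph{error} of $g$ is
\[
\err(g)=\E(f-S)^2=\E f^2-\E S^2=\E f^2-2\int_0^1\E(S-t)_+\,dt .
\]
Minimizing it is thus the same as maximizing the surplus from admitting everyone who scores above a uniformly random bar $t$. A rule is \emph{optimal} if it has the least error in its class for its budget. Refining cells never raises the error, so the minimum is attained by a single tree with distinct labels. Let $e_c$ be the least error of a blind rule of budget $c$.

Finally, the \emph{gap} in a cell $C$ is $\Delta(C)=\Cov(f,\one_A\mid C)$. If the cell contains both groups, $\pi_C=\Pr[A\mid C]$, and $\theta(C,A),\theta(C,D)$ are the scores of its two parts, then
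\begin{equation}\label{eq:gap}
\Delta(C)=\pi_C\bigl(\theta(C,A)-\theta(C)\bigr)=(1-\pi_C)\bigl(\theta(C)-\theta(C,D)\bigr).
\end{equation}

\subsection{Main Results}

\xhdr{First Result: The Incentive Survives a Budget}

\begin{stmt}\label{first}
In either setting, let $g$ be a blind rule of budget $c$. Suppose that all but an $\varepsilon$ fraction of applicants lie in cells with gap at least $\beta\in(0,\frac14]$. Let $1\le m\le c$ and $\delta=10m/\sqrt n$. Then there is a blind rule $g'$ of budget $c-m$ such that
\[
V_{\chi(g')}(r)>V_g(r)\quad\text{and}\quad W_{\chi(g')}(r)<W_g(r)
\]
for all $r\in(0,1)$ outside a set of measure at most $9\varepsilon/\beta^2+14\delta/\beta^3$.

If $g$ is a plain selection of $c$ variables, then $g'$ may be taken to be a plain selection of $c-m$ of them, with $\sqrt\delta$ in place of $\delta$.
\end{stmt}

\xhdr{Second Result: Optimal Rules Are Stereotypes}
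Say that group membership \emph{displaces $m$ variables} at budget $c$ if some blind rule $g'$ of budget $c-m$ has $\err(\chi(g'))<e_c$. If this holds for any $m\ge1$, then every optimal rule of budget $c$ consults group membership.

\begin{stmt}\label{second}
Let $1\le m\le c$ and $e=e_c>0$. Group membership displaces $m$ variables in each of the following cases.
\begin{itemize}
\item[(a)] Either setting holds, and $m<G\sqrt n/10$, where $G=\err(g)-\err(\chi(g))$ for some blind rule $g$ of budget $c$ and error $e$.
\item[(b)] The setting is monotone, disadvantage has strength $\kappa$, and $m<4\kappa^2e^2\sqrt c$.
\item[(c)] The setting is noisy, disadvantage has strength $\kappa$, and $m\le\kappa^2e\sqrt{\rho c/\ln(1/e)}$.
\end{itemize}
\end{stmt}

Taking $m=1$ gives the error thresholds stated in the abstract. Section~\ref{sec:tight} shows that for selection rules both thresholds, and the growth rate $\sqrt c$, are best possible.

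\xhdr{Third Result: Proxies Restore the Bias}
Suppose that rules may not ask for $\gamma$, but may ask about \emph{proxies} $z$ as well as features. Proxies are further variables, jointly distributed with $(x,\gamma)$, on which $f$ does not depend. In the monotone setting we require $(x,z)$ to be Boolean and affiliated. In the noisy setting proxy records fail like any others. Define the \emph{bias} of a rule by
\[
B(g)=\E\bigl[S(\one_A-\pi(x))\bigr]
=\E\Bigl[\pi(x)(1-\pi(x))\bigl(\E[S\mid x,A]-\E[S\mid x,D]\bigr)\Bigr].
\]
This compares applicants who agree on every feature. It is zero for any rule that asks only about features.

\begin{stmt}\label{third}
Let disadvantage have strength $\kappa$. Suppose that some function $p\in[0,1]$ of the records of $j$ permitted variables has $\E(\one_A-p)^2\le\eta$. Then in either setting, every rule $g$ that is optimal among permitted rules of budget $c$ has
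\[
B(g)\ \ge\ \kappa\err(g)-\tfrac12\bigl(\sqrt j\,n^{-1/4}+\sqrt\eta\bigr).
\]
\end{stmt}

For a rule that asks everyone's group outright, the corresponding bound is $B(g)\ge\kappa\err(g)$. The prohibition changes it only by the last term.

\section{Examples and Basic Phenomena}

\subsection{The Value of a Free Group Variable}

Let disadvantage have strength $\kappa$, and let $x,y$ be the features of two independent applicants from any cell $C$. Then
\begin{equation}\label{eq:cov}
\Cov(f,\pi\mid C)=\tfrac12\E\bigl[(f(x)-f(y))(\pi(x)-\pi(y))\bigr]\ge\kappa\Var(f\mid C).
\end{equation}
For a blind rule the cell is independent of $\gamma$ given $x$, so the left side equals $\Delta(C)$. Thus \rf{first} applies with $\beta=\kappa v$ when most cells retain variance at least $v$.

By Equation~\eqref{eq:gap}, splitting $C$ by group lowers its variance by $\Delta(C)^2/(\pi_C(1-\pi_C))\ge4\Delta(C)^2$. Averaging over cells and using Jensen's inequality gives the following.

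\begin{stmt}\label{free}
If disadvantage has strength $\kappa$, every blind rule has $\err(\chi(g))\le\err(g)-4\kappa^2\err(g)^2$.
\end{stmt}

So if a blind rule is optimal at budget $c$, then $1/e_c\ge1/e_{c-1}+4\kappa^2$. This can happen at no more than $1/(4\kappa^2e)$ budgets with $e_c\ge e$. That is the counting argument of \cite{BGHKN}, adapted to this model. The next example shows that, without further assumptions, any given budget can be one of the exceptions.

\subsection{A Population with Two Blocks of Features}

In our lower bounds we fix $0<\kappa\le1/10$ and set $\pi=\frac12+\kappa(f-\frac12)$. Disadvantage then has strength $\kappa$. A blind cell of variance $v$ has $\Delta(C)=\kappa v$ and $\pi_C(1-\pi_C)\ge1/5$. Hence, with $v$ denoting the variance in a random applicant's cell,
\begin{equation}\label{eq:upper}
\err(\chi(g))\ge\E[v-5\kappa^2v^2].
\end{equation}

Let $x$ be uniform on $\{0,1\}^{c+L}$ with $L$ odd, and let records be exact. For a Boolean function $\varphi$ and a number $0<e\le1/16$, put
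\[
f(x)=\tfrac12\varphi(x_1,\dots,x_c)+2\sqrt e\,\mathrm{Maj}(x_{c+1},\dots,x_{c+L}),
\]
where both functions take values in $\{0,1\}$. For $T\subseteq\{1,\dots,c\}$ let $I(T)=\E\Var(\varphi\mid x_i:i\notin T)$. This quantity increases with $T$.

\begin{stmt}\label{blocks}
As $L\to\infty$ we have $e_c\to e$. If $I(T)>27\kappa^2e^2$ whenever $|T|=m$, then for large $L$ group membership does not displace $m$ variables among selection rules.
\end{stmt}

\begin{proof}
As $L\to\infty$, any $c$ variables of the second block carry vanishing information about its majority. So each cell $C$ of a plain selection has variance $e+\frac14\Var(\varphi\mid C)+o(1)$. Reading the first block gives error exactly $e$.

A selection of $c-m$ variables misses a set $T$ of at least $m$ variables in the first block. The function $v-5\kappa^2v^2$ has slope at least $3/4$ on $[0,\frac14]$. By Inequality~\eqref{eq:upper}, the error after splitting by group is at least $e-5\kappa^2e^2+\frac3{16}I(T)-o(1)$, which exceeds $e$.
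\end{proof}

When $\varphi$ is parity, $I(T)=1/4$ for every non-empty $T$. A blind selection is then optimal, with error about $1/16$, however large $c$ is. So some hypothesis like \rf{monotone} or \rf{noisy} is needed.

\subsection{A Population with Weak Proxies}

Let the groups have equal size, and let all variables be independent within each group. Each of $k$ features equals $1$ with probability $\frac12\pm k^{-1/2}$, and each proxy with probability $\frac12\pm\tau$, taking the plus sign in group $A$. Let $f=\pi$. This is a monotone population with $\kappa=1$. For $k$ large relative to $c$, the central limit theorem shows that every rule of budget $c$ has error at least an absolute positive constant.

By Hoeffding's inequality, a majority vote of $j$ proxies achieves $\eta\le\exp(-2\tau^2j)$. If $\lceil\tau^{-2}\ln c\rceil$ proxies are available, the last term in \rf{third} is therefore $O(\tau^{-1}c^{-1/4}\sqrt{\log c})$. For any fixed $\tau>0$, the bias of optimal rules stays bounded away from zero as $c$ grows.

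\section{Proof of First Result: The Incentive Survives a Budget}

To \emph{delete} a question from a tree is to replace its node by one of the node's subtrees. We first show how to delete one level of questions in each setting.

\subsection{Deleting a Question from Affiliated Features}

We use the FKG inequality \cite{FKG}: under an affiliated distribution, any two increasing functions have non-negative covariance. In particular, conditioning on a decreasing event cannot raise the mean of an increasing function. We also use the immediate fact that reweighting an affiliated distribution by a non-negative function of one coordinate leaves it affiliated.

Identify each node $w$ of a tree with the event of reaching it, and write $\E[u;w]=\E[u\one_w]$.

\begin{stmt}\label{prune}
Let $\mu$ be affiliated. Fix a tree and a level $t\ge1$. There is a random way to delete questions, including all those at level $t$, under which every leaf keeps its probability, and every increasing function $u$ satisfies
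\[
\sum_{\text{leaves }w}\bigl|\E'[u;w]-\E[u;w]\bigr|=\E|M_t-M_{t-1}|.
\]
Here $\E'$ refers to the randomly pruned tree, and $M_t$ is the mean of $u$ given the first $t$ answers in the original tree (or all answers, if there are fewer).
\end{stmt}

\begin{proof}
Let $v$ be a node of positive probability at which the $t$-th question is asked, say about $x_i$. Let $v0$ and $v1$ be its children. Delete the question, and send an applicant who reaches $v$ to the child $vb$ with probability $\Pr[vb\mid v]$, regardless of their features.

Consider those sent to $v0$. We decide from the top down how to treat the questions below it. For a node $w$ in this subtree, let $\lambda_w(x)$ be the probability that such an applicant with features $x$ goes on to $w$. Let $\nu_w$ be the distribution proportional to $\mu(x\mid v)\lambda_w(x)$. Let $Z_w$ be the decreasing event that $x_i=0$ and that $x_j=0$ for every $x_j$ answered $0$ on the path from $v0$ to $w$. We maintain two properties.
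\begin{itemize}
\item[(i)] $\E[\lambda_w\mid v]=\Pr[w\mid v0]$.
\item[(ii)] If $\Pr[w]>0$, then $\nu_w$ is affiliated and $\nu_w(\cdot\mid Z_w)=\mu(\cdot\mid w)$.
\end{itemize}
Both hold at $v0$, where $\lambda_{v0}=1$. By (i), nodes of probability zero are never reached and can be ignored.

Suppose they hold at a node $w$ that asks about $x_j$. Put $p=\mu(x_j=1\mid w)$ and $p'=\nu_w(x_j=1)$. By (ii) and FKG, $p\le p'$. Let $\alpha=p/p'$, or $\alpha=0$ if $p'=0$. With probability $\alpha$ we keep the question. Otherwise we delete it and proceed to $w0$. Then
\[
\lambda_{w1}=\alpha x_j\lambda_w,\qquad\lambda_{w0}=(1-\alpha x_j)\lambda_w .
\]
Property (i) passes to both children because $\alpha p'=p$. Affiliation passes to them because the new factors depend on one coordinate. The rest of (ii) follows from
\[
\lambda_{w1}\one_{Z_{w1}}=\alpha x_j\,\lambda_w\one_{Z_w},\qquad
\lambda_{w0}\one_{Z_{w0}}=(1-x_j)\,\lambda_w\one_{Z_w},
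\]
since $\alpha>0$ whenever $\Pr[w1]>0$.

By (i), each leaf $w$ below $v0$ keeps its probability. By (ii) and FKG,
\[
\E'[u;w]=\Pr[w]\,\E_{\nu_w}u\ \ge\ \E[u;w].
\]
The differences at these leaves all have the same sign. Their absolute values therefore add up to their sum, which is $\Pr[v0]\,(\E[u\mid v]-\E[u\mid v0])$.

Below $v1$ we exchange the roles of $0$ and $1$, and obtain the total $\Pr[v1]\,(\E[u\mid v1]-\E[u\mid v])$. Summing over $v$ gives the stated identity. The coins used at different nodes are independent and can be tossed in advance, so the construction is a lottery over pruned trees. It does not depend on $u$.
\end{proof}

If the tree has depth at most $c$, we choose $t$ uniformly from $\{1,\dots,c\}$. Martingale increments are orthogonal, so for increasing $u$ with values in $[0,1]$ the resulting lottery satisfies
\begin{equation}\label{eq:mart}
\sum_w\bigl|\E'[u;w]-\E[u;w]\bigr|\le\frac1c\sum_{t=1}^c\E|M_t-M_{t-1}|
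\le\sqrt{\frac{\Var M_c}{c}}\le\frac1{2\sqrt c}.
\end{equation}

\subsection{Deleting a Question from Noisy Records}

\begin{stmt}\label{hide}
In the noisy setting, fix a tree of depth at most $c$. Delete all questions at a uniformly random level, replacing each by a simulated failed record. Then every function $\phi$ of $x$, $\gamma$ and the leaf satisfies
\[
\E'\phi=\E[\phi N]/(\rho c),
\]
where $N$ is a $\mathrm{Binomial}(c,\rho)$ variable defined jointly with the original run.
\end{stmt}

\begin{proof}
No variable is asked twice on a path. We may therefore generate the original run using independent $\mathrm{Bernoulli}(\rho)$ variables $N_1,\dots,N_c$, with the $t$-th record read failing exactly when $N_t=1$. Deleting level $t$ gives the law of this run conditioned on $N_t=1$. Under that law $\phi$ has mean $\E[\phi N_t]/\rho$. Now average over $t$, with $N=\sum_tN_t$.
\end{proof}

\subsection{Imitating a Rule with Fewer Questions}

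For a blind rule $g$ and a label $w$, let $P(w,\gamma)$ be the mass of group $\gamma$ receiving that label, and $F(w,\gamma)$ its total productivity. For two rules with the same labels, define
\[
d(g,g')=\sum_{w,\gamma}\bigl(|P(w,\gamma)-P'(w,\gamma)|+|F(w,\gamma)-F'(w,\gamma)|\bigr).
\]

\begin{stmt}\label{onestep}
Every blind rule $g$ of budget $c\ge1$ has a blind rule $g'$ of budget $c-1$, using no new variables, with $d(g,g')\le5/(2\sqrt n)$. Moreover,
\[
e_{c-1}\le e_c+1/(2\sqrt n),
\]
and this last bound needs no assumption on $\pi$.
\end{stmt}

\begin{proof}
The distance $d$ is convex under lotteries and does not increase when labels are merged. So it suffices to treat one tree with distinct labels. For a selection rule we may further assume that the tree asks all its variables in a fixed order. In both classes, deleting a level then leaves budget $c-1$.

In the monotone setting, use the lottery in Inequality~\eqref{eq:mart}. We have
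\[
P(w,A)=\E[\pi;w],\quad P(w,D)=\Pr[w]-\E[\pi;w],
\]
\[
F(w,A)=\E[\pi f;w],\quad F(w,D)=\E[f;w]-\E[\pi f;w].
\]
The functions $\pi$, $f$ and $\pi f$ are increasing, and $\Pr[w]$ is unchanged. Five applications of the inequality give the bound on $d$. If $\theta_w$ and $\theta'_w$ are the old and new scores, they have the same mean, so
\begin{equation}\label{eq:monoerr}
\err(g')-\err(g)=\sum_w\Pr[w](\theta_w-\theta'_w)(\theta_w+\theta'_w-1)
\le\sum_w\Pr[w]\,|\theta_w-\theta'_w|\le\sqrt{\frac{\Var S}{c}} .
\end{equation}
This is at most $1/(2\sqrt c)$, and it uses only $u=f$.

In the noisy setting, \rf{hide} gives $d(g,g')\le2\,\E|N/(\rho c)-1|\le2/\sqrt{\rho c}$. The error of $g'$ is at most what it would be if each leaf kept its old score. With $Y=(f-S)^2\in[0,1]$, this gives
\begin{equation}\label{eq:noisyerr}
\err(g')\le\frac{\E[YN]}{\rho c}=\err(g)+\frac{\Cov(Y,N)}{\rho c}\le\err(g)+\frac1{2\sqrt{\rho c}} .
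\end{equation}
In both settings, applying the error bound to a best blind tree bounds $e_{c-1}$.
\end{proof}

Say that a rule $h$ is \emph{$\delta$-close} to $\chi(g)$ if we can couple an applicant evaluated by $\chi(g)$ with an applicant evaluated by $h$ so that their scores and groups satisfy
\[
\E\bigl[\,|S-S'|+\one\{\gamma\ne\gamma'\}\bigr]\le\delta .
\]

\begin{stmt}\label{imitate}
Let $g$ be a blind rule of budget $c$, let $1\le m\le c$, and put $\delta=10m/\sqrt n$. There is a blind rule $g'$ of budget $c-m$ such that $\chi(g')$ is $\delta$-close to $\chi(g)$ and $\err(\chi(g'))\le\err(\chi(g))+\delta$. If $g$ is a plain selection of $c$ variables, there is also a plain selection $g''$ of $c-m$ of them such that $\chi(g'')$ is $\sqrt\delta$-close to $\chi(g)$.
\end{stmt}

\begin{proof}
Apply \rf{onestep} $m$ times. Since
\begin{equation}\label{eq:sum}
\sum_{j=c-m+1}^c j^{-1/2}\le2(\sqrt c-\sqrt{c-m})\le2m/\sqrt c,
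\end{equation}
we obtain $g'$ with $d=d(g,g')\le\delta/2$.

Couple the pairs $(w,\gamma)$ and $(w',\gamma')$ maximally. They differ with probability at most $d/2$, which contributes at most $d$ to the expectation in the definition of closeness. For a pair of positive mass under both rules, the scores satisfy
\[
P'\,|\theta'-\theta|=|F'-\theta P'|\le|F'-F|+|P-P'| .
\]
So the outcomes on which the pairs agree also contribute at most $d$. This proves $\delta$-closeness. Since $\E S=\E S'$, the errors differ by $\E[(S-S')(S+S'-1)]\le\delta$.

Now let $g$ be a plain selection. Each tree of $g'$ uses a subset of some $c-m$ of its variables. Refine $\chi(g')$ by revealing the tree and the records of those $c-m$ variables. This does not raise the error, and the resulting error is an average of values $\err(\chi(g''))$ over plain selections $g''$. One of them therefore has $\err(\chi(g''))\le\err(\chi(g))+\delta$. As $\chi(g)$ refines $\chi(g'')$, their scores for the same applicant satisfy
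\[
\E(S-S'')^2=\err(\chi(g''))-\err(\chi(g))\le\delta .
\]
Hence $\E|S-S''|\le\sqrt\delta$.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of \rf{first}]
By \rf{imitate}, it suffices to prove the following for every $\delta>0$. If $h$ is $\delta$-close to $\chi(g)$, then $V_h>V_g$ and $W_h<W_g$ outside a set of rates of measure $9\varepsilon/\beta^2+14\delta/\beta^3$.

Call a cell of $g$ \emph{good} if its gap is at least $\beta$. By Equation~\eqref{eq:gap}, splitting a good cell raises the score of its $A$-applicants by at least $\beta$, and lowers that of its $D$-applicants by at least $\beta$. Also, each group makes up at least a $\beta$ fraction of a good cell.

Let $s(r)$ be the score at rank $r$ under $g$, a non-increasing function. Put
\[
\ell=2\varepsilon/\beta+3\delta/\beta^2 .
\]
We may assume $\ell<1/2$, since otherwise the claim is vacuous. Call $r\in(\ell,1-\ell)$ \emph{regular} if $s(r-\ell)-s(r+\ell)<\beta/2$. This difference has integral at most $2\ell$. By Markov's inequality, the rates that are not regular have measure at most
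\[
2\ell+4\ell/\beta\le4.5\,\ell/\beta\le9\varepsilon/\beta^2+14\delta/\beta^3 .
\]
Fix a regular $r$. Work in the given coupling, where $S$ is the score under $\chi(g)$ and $S'$ the score under $h$.

\medskip\noindent\textbf{Efficiency.}
Define an admission probability $a$ from the first applicant's rank under $g$. It is $1$ before rank $r-\ell$ and $0$ after rank $r+\ell$. In between it is $(1+\one_A-\pi_C)/2$ in a good cell $C$, and $1/2$ in any other cell. Then $\E a=r$, and
\begin{align*}
\E[aS]&\ge V_g(r-\ell)+\frac12\int_{r-\ell}^{r+\ell}s+\frac\beta2(2\ell-\varepsilon)\\
&\ge V_g(r)-\frac{\beta\ell}4+\beta\ell-\frac{\beta\varepsilon}2\ >\ V_g(r)+\delta .
\end{align*}
Admitting the highest scores maximizes $\E[aS']$ over all $a\in[0,1]$ with mean $r$. Hence $V_h(r)\ge\E[aS']\ge\E[aS]-\delta>V_g(r)$.

\medskip\noindent\textbf{Equity.}
Call an outcome \emph{exceptional} if the cell of $g$ is not good, or $\gamma\ne\gamma'$, or $|S-S'|>\beta/2$. Such outcomes have probability at most $\varepsilon+2\delta/\beta$, which is less than $\beta(\ell-\varepsilon)$. On the other hand, any interval of ranks of length $\ell$ under $g$ contains mass at least $\beta(\ell-\varepsilon)$ from each group. Let $t$ be the cutoff score of $h$ at rate $r$.

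\emph{Case 1: $t\ge s(r)$.} Consider a non-exceptional outcome in which $h$ admits a $D$-applicant. Then $S\ge s(r)-\beta/2$. So the coupled applicant's score under $g$ is at least $s(r)+\beta/2>s(r-\ell)$, and their rank is at most $r-\ell$. Thus
\[
W_h(r)\le W_g(r-\ell)+\varepsilon+2\delta/\beta<W_g(r).
\]

\emph{Case 2: $t<s(r)$.} Consider a non-exceptional outcome in which $h$ rejects an $A$-applicant. The coupled applicant's score under $g$ is at most $s(r)-\beta/2<s(r+\ell)$, so their rank is at least $r+\ell$. By the same count, $h$ rejects strictly fewer $A$-applicants than $g$ does at rate $r$. It therefore admits strictly fewer $D$-applicants.
\end{proof}

\section{Proof of Second Result: Optimal Rules Are Stereotypes}

\begin{proof}[Proof of \rf{second}]
For (a), \rf{imitate} gives $\err(\chi(g'))\le e-G+10m/\sqrt n<e$.

For the other parts, split a best blind rule of budget $c-m$ by group. Since $e_{c-m}\ge e$, \rf{free} shows that the result has error at most $e_{c-m}-4\kappa^2e^2$. So it is enough to show
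\begin{equation}\label{eq:goal}
e_{c-m}<e+4\kappa^2e^2 .
\end{equation}
For (b), this follows because \rf{onestep} and Inequality~\eqref{eq:sum} give $e_{c-m}\le e+m/\sqrt c$.

For (c) we need a multiplicative bound. Put $\Lambda=\ln(1/e)$, which exceeds $1$ because $e\le1/4$. Inequality~\eqref{eq:cov} and Cauchy--Schwarz give $\kappa^2e\le\kappa^2\Var f\le\Var\pi\le1/4$. The hypothesis then implies $m\le c/4$. For $c-m<j\le c$ it also implies
\[
\lambda:=\sqrt{\Lambda/(\rho j)}\ \le\ \frac2{\sqrt3}\cdot\frac{\kappa^2e}m\ \le\ 1 .
\]
Apply the first step of Inequality~\eqref{eq:noisyerr} to a best blind tree of budget $j$. Let $Q$ be the probability measure with density $Y/e_j$, so that $e_{j-1}\le e_j\,\E_QN/(\rho j)$. This density is at most $1/e$. By Jensen's inequality and the binomial moment generating function,
\[
\lambda(\E_QN-\rho j)\le\ln\E_Q\exp(\lambda(N-\rho j))
\le\Lambda+\rho j(\exp(\lambda)-1-\lambda)\le2\rho j\lambda^2 .
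\]
So $e_{j-1}\le(1+2\lambda)e_j$. Multiplying these $m$ bounds gives $e_{c-m}\le e\exp(2.31\kappa^2e)$. Since $\exp(2.31y)<1+4y$ for $0<y\le1/4$, Inequality~\eqref{eq:goal} follows.
\end{proof}

The budgets involved need not be enormous. In the monotone setting, Inequality~\eqref{eq:monoerr} shows that one variable is displaced as soon as $\sqrt{(\Var f-e)/c}<4\kappa^2e^2$. If $\kappa=1/2$ and the best blind rule has error $0.2$, this holds for every $c\ge32$.

\section{Proof of Third Result: Proxies Restore the Bias}

We first show that an optimal rule leaves little to be learned from any small set of further variables.

\begin{stmt}\label{audit}
Let $g$ be optimal among permitted rules of budget $c$. Let $a\in[-1,1]$ be a function of the applicant's cell and of the records of $j$ permitted variables. Then $|\E[(f-S)a]|\le\sqrt j\,n^{-1/4}$.
\end{stmt}

\begin{proof}
Let $g^+$ run $g$ and then read the $j$ variables, and let $S^+$ be its score. The error bound in \rf{onestep} applies with all permitted variables treated as features. Using it for the budgets $c+1,\dots,c+j$ gives
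\[
\E(S^+-S)^2=\err(g)-\err(g^+)\le j/(2\sqrt n).
\]
Since $a$ is constant on the cells of $g^+$, we have $\E[(f-S)a]=\E[(S^+-S)a]$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of \rf{third}]
Because $f$ depends only on $x$, we have $\E[f(\one_A-\pi)]=0$. Hence
\[
B(g)=\E[(f-S)\pi]-\E[(f-S)\one_A].
\]
This is a form of the accounting identity of Elzayn and Goldin \cite{EG}. The first term is the average of $\Cov(f,\pi\mid C)$ over cells, so it is at least $\kappa\err(g)$ by Inequality~\eqref{eq:cov}. The second term would vanish if the rule asked everyone's group. In general, since $\E(f-S)=0$, it equals
\[
\tfrac12\E[(f-S)(2p-1)]+\E[(f-S)(\one_A-p)]\le\tfrac12\sqrt j\,n^{-1/4}+\sqrt{\eta\err(g)},
\]
by \rf{audit} and Cauchy--Schwarz. Finally, $\err(g)\le1/4$.
\end{proof}

\section{The Role of the Square Root}\label{sec:tight}

We now show that the bounds in \rf{second} have the right order.

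\begin{stmt}\label{tight}
Consider selection rules, and fix $0<\kappa\le1/10$ and $0<\rho\le1/2$. There are populations with disadvantage of strength $\kappa$ of each of the following kinds.
\begin{itemize}
\item[(a)] Monotone, with $e_c$ arbitrarily close to $e$, in which group membership displaces no variable. Here $c$ is odd, $0<e\le1/16$, and $\kappa^2e^2\sqrt c\le1/160$.
\item[(b)] Monotone, with $e_c$ arbitrarily close to $1/16$, in which it does not displace $\sqrt c$ variables. Here $c$ is a large square and $\kappa$ is below an absolute constant.
\item[(c)] Noisy, with $e_c\to1/6$ as $c\to\infty$, in which for large $c$ it does not displace $\lceil43\kappa^2\sqrt{\rho c}\,\rceil$ variables.
\item[(d)] Noisy, with $e_c\sim\sqrt{(1-\rho)\ln c/(\rho c)}\,/(40\kappa^2)$, in which for large $c$ it displaces no variable.
\end{itemize}
\end{stmt}

\begin{proof}
\textbf{(a)} In \rf{blocks} let $\varphi$ be majority. The other $c-1$ variables are tied with probability at least $1/\sqrt{2c}$. So $I(\{i\})\ge1/(4\sqrt{2c})>27\kappa^2e^2$ for every $i$.

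\medskip\noindent\textbf{(b)} We use Talagrand's random monotone function \cite{T,MO}. Let $c=w^2$. Let $\varphi$ be the OR of $2^w$ independent terms, each the AND of a uniformly random set of $w$ variables.

Fix $T$ with $|T|=w$. Let $x$ be uniform, and obtain $y$ by resampling the coordinates in $T$. Then $I(T)=\Pr[\varphi(x)=1,\varphi(y)=0]$. For large $w$, with probability at least $1/3$, both strings have between $c/2-w$ and $c/2+w$ ones, and at least $w/5$ coordinates have $x_i=1$ and $y_i=0$.

Fix such a pair. Each string satisfies a random term with probability $(\frac12+O(1/w))^w=\Theta(2^{-w})$. Given that $x$ satisfies the term, $y$ also does with probability at most $(1-1/(5w))^w\le\exp(-1/5)$. So with probability bounded away from zero, $x$ satisfies one of the $2^w$ terms and $y$ satisfies none. Hence $\E I(T)\ge2a$ for an absolute constant $a>0$.

Changing one term changes $I(T)$ by at most $4\cdot2^{-w}$. The bounded differences inequality \cite{M} gives $\Pr[I(T)\le a]\le\exp(-a^22^w/8)$. There are at most $2^{w^2}$ sets $T$, so some $\varphi$ has $I(T)>a$ for all of them. Apply \rf{blocks} with $e=1/16$ and $27\kappa^2/256\le a$.

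\medskip\noindent\textbf{(c) and (d).} We use Shamir's secret sharing scheme \cite{S}. There are $c$ features, with values in a finite field of size $q\ge c$, and a failed record is uniform. Fix $1\le K<c$. Let $f(x)=1$ if $x$ lists the values at $c$ fixed distinct points of a polynomial of degree less than $K$, and $f(x)=0$ otherwise. Half the population is uniform on $f^{-1}(1)$ and half is uniform on $f^{-1}(0)$.

Suppose that $j$ records are read, and let $b_j$ be the probability that at most $K$ of them are sound. Let $q\to\infty$ with $c$ fixed. If $f=0$, the records are within $o(1)$ of uniform in total variation. If $f=1$ and at most $K$ are sound, they are exactly uniform. Otherwise some $K+1$ of them fit a polynomial of degree less than $K$, an event of probability $o(1)$ under the uniform distribution.

In the limit, then, the score is $1$ with probability $(1-b_j)/2$ and is $b_j/(1+b_j)$ otherwise. The error is $H(b_j)$, where $H(b)=b/(2(1+b))$, and the cell variance is at most $b_j$. By Inequality~\eqref{eq:upper}, the error after splitting by group is at least $H(b_j)(1-5\kappa^2b_j)$.

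Put $b=b_c$ and $b'=b_{c-m}\ge b$. Since $H(b)/H(b')\le1-(b'-b)/(2b')$, group membership fails to displace $m$ variables, for large $q$, whenever
\begin{equation}\label{eq:shamir}
b'-b>10\kappa^2b'^2 .
\end{equation}

Let $\Phi$ be the standard normal distribution function. For (c), take $K=\lfloor(1-\rho)c\rfloor$. The central limit theorem gives $b\to1/2$, so $H(b)\to1/6$. It also gives
\[
b'\to\Phi(43\kappa^2\sqrt{1-\rho})\ge\Phi(30\kappa^2)>\tfrac12+11\kappa^2 .
\]
So Inequality~\eqref{eq:shamir} holds for large $c$.

For (d), take $m=1$. Define $y$ by $\Phi(-y)=\sqrt{(1-\rho)\ln c/(\rho c)}\,/(20\kappa^2)$, so that $y\sim\sqrt{\ln c}$. Choose $K$ with $c-K=\lceil\rho c+y\sqrt{\rho(1-\rho)c}\,\rceil$. Binomial tails at $y=o(c^{1/6})$ standard deviations are asymptotic to normal tails \cite[Section VII.6]{F}. Hence $b\sim b'\sim\Phi(-y)$, which gives the stated error. With $N\sim\mathrm{Binomial}(c,\rho)$, we have $b=\Pr[N\ge c-K]$ and, as in \rf{hide},
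\[
b'=\frac{\E[N;\,N\ge c-K]}{\rho c}\ge b\Bigl(1+y\sqrt{\frac{1-\rho}{\rho c}}\Bigr)=b+(20-o(1))\kappa^2b^2 .
\]
Again Inequality~\eqref{eq:shamir} holds for large $c$.
\end{proof}

\section{Further Related Work}

The screening model, the operation $\chi$ and the question about budgets all come from \cite{KM}. The use of group membership as a stand-in for unobserved traits goes back to the theory of statistical discrimination \cite{P}. Fryer and Jackson \cite{FJ} study the biases produced by optimal coarse categories, and Pope and Sydnor \cite{PS} study how other variables act as proxies for a prohibited one. Our concern is whether group membership and its proxies are \emph{chosen} when they compete with relevant features for a fixed number of slots.

The closest technical work is that of B{\l}asiok, Gopalan, Hu, Kalai and Nakkiran \cite{BGHKN}, on when loss minimization yields multicalibration \cite{HKRR}. For an arbitrary distribution, they show that the residual of an optimal $c$-variable predictor has correlation at most $\sqrt\alpha$ with every $[-1,1]$-valued function of $j$ variables, except at $j/\alpha$ unlucky values of $c$. They show that this count is tight, and that the exceptions disappear if the budget is replaced by a penalty. The step from a flat error curve to \rf{audit} is theirs. What is new is that in our settings every budget with $n\ge j^2/\alpha^2$ works, and that every rule, optimal or not, can be imitated with fewer questions.

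Blanc, Lange, Qiao and Tan \cite{BLQT} prove a pruning lemma for decision trees under the uniform distribution. Statement \rf{prune} is a counterpart for increasing functions of dependent features. The idea of coupling answers monotonically along a decision tree appears in the work of Duminil-Copin, Raoufi and Tassion \cite{DRT}. The averaging in Inequality~\eqref{eq:mart} is the martingale form of the bound of O'Donnell and Servedio \cite{OS} for monotone decision trees. The identity in \rf{hide} is a relative of the Margulis--Russo formula \cite{R}.

Elzayn and Goldin \cite{EG} relate the sum of imbalance and within-group miscalibration to a predictor's error. Our third result shows how optimization divides such a sum when proxies are available: the miscalibration term becomes negligible, and the remainder appears as different scores for identical applicants.

\section{Conclusion}

One might have hoped that a limit on the number of questions would keep group membership out of a rule, since every question spent on it is taken from something that matters. In monotone or noisy screening problems it does not. A rule with many questions can always spare some of them at little cost. As long as its error stays large, disadvantage makes group membership a better use of the freed slot, and proxies serve nearly as well.

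Several questions remain. Our lower bounds concern variable selection, and adaptive trees may be driven to use group membership at still smaller errors. The noisy lower bounds use large alphabets, and we have not determined the thresholds for Boolean records. It would also be useful to know whether \rf{prune} extends to all partitions into cubes, which would cover the most general notion of a simple rule in \cite{KM}.

\end{document}
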